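# Directional Clustering without Clusters

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks what Blumensath's directional clustering algorithm computes when the features do not form clusters. We study, in the large sample limit, the variant that assigns each feature to its largest least squares coefficient. For Gaussian features we determine all fixed points, for every covariance and every number of linearly independent centres from three upwards. For dense mixtures of independent, strongly super-Gaussian sources, the algorithm performs Independent Component Analysis. With thresholding by magnitude, the mixing matrix is an exact fixed point, and it attracts the iteration at a linear rate if and only if at most one source is Gaussian. No whitening, sparsity, incoherence or step size is needed. For nearly Gaussian sources of equal positive kurtosis, the mixing matrix is also found from a random rotation of the principal axes. Finally, we show that repeatability of the clustering can reflect non-Gaussianity or early stopping rather than clusters.**

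***Index Terms*—Clustering, Independent Component Analysis, hard thresholding, fixed points, repeatability**

## I. Introduction

Directional clustering groups feature vectors by their direction. Blumensath [1] treats it as a factorisation $X\approx DS$, in which $D$ holds $K$ centres and each column of $S$ has one non-zero entry. His algorithm updates $S$, thresholds it and refits $D$. The update is either a gradient step or the least squares estimate $S=D^+X$. The second choice lets all centres influence each assignment, and in [1, Tables I and II] it gives the best results at all but the highest noise level. The theory in [1] covers only the gradient step.

The motivating application is brain parcellation from functional MRI, where success is measured by repeatability between two groups of subjects. Such data is also commonly described by Independent Component Analysis (ICA) [2], in which every feature is a mixture of many directions. This raises a question. *What does least squares assignment find if the features are such mixtures, or simply Gaussian, and is its output still repeatable?*

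### A. Relationship to k-means on Gaussian data

Tarpey, Li and Flury [3] showed that the fixed points of k-means on an elliptical distribution span invariant subspaces of the covariance. This does not determine how the centres are arranged within the subspace. For least squares assignment we determine the arrangement too. One ingredient is the convexity argument that gives uniqueness of extremal positions of convex bodies, see [4].

Balanov and Bendory [5] study how spherical k-means retains its initialisation when the signal is weak. Ben-David, von Luxburg and Pál [6] related the repeatability of a clustering to the uniqueness of an optimum.

### B. Relationship to source separation by clustering

Vinnikov and Shalev-Shwartz [7] showed that k-means recovers ICA filters from whitened data when the sources are sparse. Geometric ICA [8] pursues a similar idea with a winner-takes-all rule. Schnass [9] proved that a tight frame is a local optimum of the K-SVD criterion when the coefficients decay sufficiently. For one-sparse approximation she also derived a necessary condition which, for a basis, amounts to orthogonality.

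Our convergence theorem has none of these restrictions. Within the class of sources considered, it holds exactly when the mixing matrix is identifiable [10].

### C. Relationship to other iterations

Kong's k-cofactors heuristic [11] also assigns points through an inverted matrix of centres, but does not weight them by their coefficients. Splitting a stability analysis into pairs of sources is standard in ICA [12], where the non-linearity acts on each coordinate separately and the step size is small. Here the non-linearity couples all coordinates and there is no step size. Our class of sources is taken from [13], and our result on random starts uses a theorem of Jin [14].

## II. The setting

### A. The iteration

Let $x\in\mathbb R^M$ be a feature and let $D$ have $K$ linearly independent columns, $2\le K\le M$. One pass of the algorithm maps $D$ to $\mathcal T(D)$, where

$$s=D^+x,\qquad \Lambda=\mathbb E[P(s)P(s)^T],\qquad \mathcal T(D)=\mathbb E[xP(s)^T]\Lambda^{-1}.\tag{1}$$

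Until Section IV-C, $\mathbb E$ is the expectation over the feature distribution.

The operator $P$ keeps one entry of $s$ and sets the others to zero. It has two natural forms:

- $P_{\max}$ keeps the largest entry. This is the directional form.
- $P_{\rm abs}$ keeps the entry of largest magnitude. This is the projection onto the constraint set of [1, eq. (4)].

In [1], either nothing is normalised, or the columns of $D$, or the rows of $S$. Row normalisation amounts to scaling the columns of $D$ so that $\mathbb E s_k^2=1$. Each version is thus $D_{n+1}=\mathcal R(\mathcal T(D_n))$ for a positive column scaling $\mathcal R$. As $D^+\mathcal T(D)$ has unit diagonal, its fixed points are the correctly normalised solutions of $\mathcal T(D)=D$.

We let the features keep their lengths, as permitted in [1, Section I-A]. Scaling them to unit length changes the distribution and is in general not covered by our results.

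### B. The mixing model

We consider $x=Ay+e$, where $A$ is any $M\times K$ matrix of rank $K$. All moments are finite, and we assume the following.

**(A1)** The sources $y_k$ are independent, with densities $p_k(t)=\exp(-\varphi_k(t^2))$, where $\varphi_k$ is continuous and concave on $[0,\infty)$.

**(A2)** The residual $e$ is centred, independent of $y$ and satisfies $A^Te=0$. The largest eigenvalue of its covariance $\Sigma_e$ is $\theta<1$ times the $K$th largest eigenvalue of ${\rm Cov}(Ay)$.

Condition (A1) is unaffected by scaling and covers Gaussian, Laplace and logistic sources. Condition (A2) makes the span of $A$ the leading principal subspace, and allows $e=0$.

### C. Comparison to nearest centre assignment

Take two Laplace sources of equal variance, $e=0$, and unit columns $a_1,a_2$ with $a_1^Ta_2=c\ne0$. At $D=A$, the nearest line rule and $P_{\rm abs}$ both give the first cluster $\{|y_1|>|y_2|\}$. However, the average of $x\,(a_1^Tx)$ over this set is proportional to $7a_1+ca_2$, so that K-SVD moves away from $A$. The average of $x\,y_1$, which is used in (1), is proportional to $a_1$.

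## III. Fixed points and convergence

### A. Notation

- $\chi$ is the indicator vector of the retained entry, so that $P(s)_k=s_k\chi_k$. The diagonal entries of $\Lambda$ are $\lambda_k$.
- $\psi(s)=\frac12\|P(s)\|^2$. This function is locally Lipschitz, with $\nabla\psi=P$ almost everywhere.
- $g$ is a standard Gaussian vector and $m_K=\mathbb E(\max_{k\le K}g_k)^2$.
- $\mathbf 1$ is the all-ones vector and $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$.
- $\omega_k(t)=-p_k'(t)/(tp_k(t))$. Under (A1) this is positive and non-increasing in $|t|$. It is constant only if $y_k$ is Gaussian. In expectations, $\omega_k$ stands for $\omega_k(y_k)$.
- ${\rm skew}(B)=(B-B^T)/2$, and matrix norms are Frobenius norms.

### B. Summary of main results

We begin with Gaussian features and find all fixed points (Theorem 3). We then linearise the iteration at a mixing matrix. A correlation inequality gives local convergence (Theorem 6), which extends to directional thresholding with $2K$ centres (Corollary 7). Finally, we show that a small perturbation of a Gaussian makes the iterates drift along the Gaussian fixed points. This gives convergence from a random start (Theorem 9).

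### C. Stationary points for Gaussian features

Let $x$ be centred and elliptical, with covariance $\Sigma\succ0$. As $P$ is positively homogeneous, the radial distribution cancels in (1), and we may take $x$ to be Gaussian. Put

$$G={\rm Cov}(s)=D^+\Sigma D^{+T},\qquad L=G^{-1}\mathbb E[sP(s)^T].$$

Differentiating the Gaussian density gives

$$L^Tv=\tfrac{d}{dt}\mathbb EP(s+tv)\big|_{t=0}.\tag{2}$$

Hence $L$ is the Hessian of $v\mapsto\mathbb E\psi(s+v)$ at zero, and is symmetric.

Since $\mathbb E[x\mid s]=\Sigma D^{+T}G^{-1}s$, we have $\mathcal T(D)=\Sigma D^{+T}L\Lambda^{-1}$. The matrices $D^{+T}$ and $D$ have the same span, so the span of a fixed point is invariant under $\Sigma$. Given this invariance, $\mathcal T(D)=D$ is equivalent to $D^+\mathcal T(D)=I$, that is, to $GL=\Lambda$. Symmetry of $L=G^{-1}\Lambda$ then forces $G$ and $\Lambda$ to commute. This proves our first lemma.

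**Lemma 1.** *$\mathcal T(D)=D$ if and only if the span of $D$ is invariant under $\Sigma$ and $\mathbb E[sP(s)^T]=\Lambda$. In that case $G$ and $L$ are block diagonal, with one block for each distinct value of $\lambda_k$.*

**Lemma 2.** *Let $\Psi$ be convex with at most quadratic growth and let $\lambda>0$. At most one $G\succ0$ satisfies $\mathbb E[s\nabla\Psi(s)^T]=\lambda I$ for $s\sim N(0,G)$.*

*Proof:* The function $B\mapsto\mathbb E\Psi(Bg)-\lambda\log\det B$ is strictly convex on positive definite matrices. The stated equation makes $G^{1/2}$ a critical point. ■

**Theorem 3.** *For centred elliptical features, $\mathcal T(D)=D$ if and only if the span of $D$ is invariant under $\Sigma$ and*

1. *for $P_{\rm abs}$, the matrix $G$ is diagonal;*
2. *for $P_{\max}$ and $K\ge3$, the matrix $G$ is a positive multiple of*
$$I+\frac{m_K-1}{K-1}\mathbf 1\mathbf 1^T.\tag{3}$$

*Proof of 1:* If $G$ is diagonal, changing the sign of $s_l$ shows that $\mathbb E[s_lP(s)_k]=0$ for $l\neq k$.

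Conversely, let $D$ be fixed and let $\mathcal I$ be a block. Then $s_{\mathcal I}$ is independent of the other coordinates. Averaging $\psi$ over those coordinates gives a convex function $\Psi(s_{\mathcal I})$ for which $G_{\mathcal I}$ solves the equation in Lemma 2. As $\Psi$ is invariant under sign changes, uniqueness makes $G_{\mathcal I}$ invariant under them too. It is therefore diagonal.

*Proof of 2:* Here $\psi$ is not convex. Let $D$ be fixed.

*Step 1: there is only one block.* Let $\pi=\mathbb E\chi$, which has positive entries. As $P(s+t\mathbf 1)=P(s)+t\chi$, equation (2) gives $L\mathbf 1=\pi$, and so $G\pi=\Lambda\mathbf 1$.

For a block $\mathcal I$, let $t_{\mathcal I}$ be the mean of the $s_k$, $k\in\mathcal I$, with weights proportional to $\pi_k$. It has the same covariance with each of these $s_k$, and is thus independent of the differences $s_k-t_{\mathcal I}$. Hence

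$$\max_{k\in\mathcal I}s_k=t_{\mathcal I}+h_{\mathcal I},$$

where $h_{\mathcal I}\ge0$ is independent of the centred Gaussian $t_{\mathcal I}$. The density of this maximum therefore satisfies $f_{\mathcal I}(u)\ge f_{\mathcal I}(-u)>0$ for $u>0$, with strict inequality if $|\mathcal I|\ge2$.

Suppose there is a second block $\mathcal J$. Let $V$ be the product of the distribution functions of the maxima over all further blocks. Independence of the blocks and (2) give

$$0=\mathbf 1_{\mathcal I}^TL\mathbf 1_{\mathcal J}=-\int_{-\infty}^{\infty} u\,f_{\mathcal I}(u)f_{\mathcal J}(u)V(u)\,du.$$

Since $K\ge3$, either one of the two blocks has several elements or $V$ is strictly increasing. Pairing $u$ with $-u$ shows that the integral is positive, a contradiction. Thus $\Lambda=\lambda I$. Moreover, $t=\pi^Ts$ has variance $\lambda$ and is independent of $\Pi s$.

*Step 2: the block is symmetric.* Write $\Pi s=Bz$, with $z$ standard Gaussian on $\mathbf 1^\perp$ and $B$ positive definite on that space. Then $P(s)=(t+h)\chi$, where

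$$h=\max_k(Bz)_k+w^Tz\ge0,\qquad w=-B\Pi\pi.$$

Multiplying $\mathbb E[sP(s)^T]=\lambda I$ on the left by $\Pi$ gives $\mathbb E[hz\chi^T]=\lambda B^{-1}\Pi$. Applying this matrix to $\mathbf 1$ gives $\mathbb E[hz]=0$. Because $h\ge0$, these two equations say that $(B,w)$ is a critical point of

$$\tfrac12\mathbb E\big(\max_k(Bz)_k+w^Tz\big)_+^2-\lambda\log\det B.$$

The first term is jointly convex and the second is strictly convex in $B$, so all critical points have the same $B$. The function is invariant under permutations of the coordinates. Hence $B$ commutes with all permutations, and $B=\beta I$ on $\mathbf 1^\perp$.

It follows that $\pi=\mathbf 1/K$ and $G=\beta^2\Pi+\lambda\mathbf 1\mathbf 1^T$. Finally,

$$K\lambda=\mathbb E(t+h)^2=\lambda+\beta^2(m_K-1/K),$$

which gives (3).

*Step 3: the converse.* Under (3), the mean $t$ of the entries of $s$ is independent of $h=\max_ks_k-t$, and $\mathbb E(t+h)^2=K\,\mathbb Et^2$. The left side is the trace of $\mathbb E[sP(s)^T]$ and the right side is the sum of all its entries. The off-diagonal entries are equal by symmetry, so they vanish. ■

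At a directional fixed point, the clusters are therefore the sets $\{(Qg)_k\text{ is largest}\}$, where $g$ is the whitened projection of $x$ onto the span of $D$ and $Q$ is orthogonal. This is the regular simplex partition, and each cluster has mass exactly $1/K$. With row normalisation or none, every $Q$ occurs, however anisotropic $\Sigma$ is.

### D. Convergence, preliminary results

From now on $P=P_{\rm abs}$ unless stated otherwise. Assume (A1) and (A2). At $D=A$ we have $s=y$, and $P(y)_k$ is odd in $y_k$ and even in all other sources. Hence $\mathcal T(A)=A$. The same holds for every column scaling of $A$. This uses only (A2) and the independence and symmetry of the sources.

Now let $D=A(I-H)+Z$, where $H$ has zero diagonal and $A^TZ=0$. To first order,

$$s=y+v,\qquad v=Hy+(A^TA)^{-1}Z^Te.$$

Each $p_k$ is bounded, unimodal and absolutely continuous. The joint density $p$ and its gradient are thus integrable against all polynomials. Changing variables from $y$ to $s$ for fixed $e$ moves the dependence on $D$ from $P$ to $p$. This shows that $\mathcal T$ is continuously differentiable near $A$. It also shows that, for a linear function $\zeta(y,e)$, the first order change in $\mathbb E[\zeta P(s)_k]$ is

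$$-\mathbb E_e\!\int P(y)_k\,{\rm div}_y(\zeta pv)\,dy=\mathbb E\Big[y_k\chi_k\Big(\zeta\sum_iv_iy_i\omega_i-v^T\nabla_y\zeta\Big)\Big].\tag{4}$$

For $l\ne k$ define

$$a_{kl}=\mathbb E[y_k^2y_l^2\omega_k\chi_k],\quad b_{kl}=\mathbb E[y_k^2y_l^2\omega_l\chi_k],\quad c_k=\mathbb E[y_k^2\omega_k\chi_k]/\lambda_k.$$

For $\zeta=y_l$, symmetry and $\mathbb Ee=0$ reduce (4) to $a_{kl}H_{kl}+(b_{kl}-\lambda_k)H_{lk}$. For $\zeta=e$, they reduce it to $\lambda_kc_k$ times the $k$th column of $\Sigma_eZ(A^TA)^{-1}$. Both expectations vanish at $D=A$, so the change in $\Lambda$ does not contribute. Recalling that $D^+\mathcal T(D)$ has unit diagonal, we obtain the linearisation.

**Lemma 4.** *To first order, $\mathcal T(D)=A(I-H')+Z'$, where $H'$ has zero diagonal, $Z'=\Sigma_eZ(A^TA)^{-1}{\rm diag}(c_k)$, and*

$$\begin{pmatrix}H'_{lk}\\-H'_{kl}\end{pmatrix}=J_{kl}\begin{pmatrix}H_{lk}\\-H_{kl}\end{pmatrix},\qquad J_{kl}=\begin{pmatrix}1-b_{kl}/\lambda_k&a_{kl}/\lambda_k\\a_{lk}/\lambda_l&1-b_{lk}/\lambda_l\end{pmatrix}.$$

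**Lemma 5.** *We have $0<b_{kl}<\lambda_k$. The spectral radius of $J_{kl}$ is less than one unless $y_k$ and $y_l$ are both Gaussian. That of $Z\mapsto Z'$ is at most $\theta$.*

*Proof:* Integration by parts gives

$$\mathbb E[y_l^2\omega_l;\,|y_l|<t]=\mathbb P(|y_l|<t)-2tp_l(t).\tag{5}$$

Conditioning on $|y_k|=t$ then shows that $0<b_{kl}<\lambda_k$. Thus $J_{kl}$ has positive entries and diagonal entries below one. Its spectral radius is its larger eigenvalue. This is below one exactly when $\det(I-J_{kl})>0$, that is, when

$$a_{kl}a_{lk}<b_{kl}b_{lk}.\tag{6}$$

Let $V(t)=\prod_{j\ne k,l}\mathbb P(|y_j|<t)$. Consider the probability measure $\tilde{\mathbb P}$ on pairs $t,u>0$ with density proportional to

$$t^2u^2p_k(t)p_l(u)V(\max(t,u)).$$

Up to one common factor, $a_{kl}$ and $b_{lk}$ are the integrals of $\omega_k(t)$ over $\{t>u\}$ and $\{t<u\}$. Likewise, $b_{kl}$ and $a_{lk}$ are the integrals of $\omega_l(u)$ over these two sets. Given $t$, the odds of $\{t>u\}$ are

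$$\frac{V(t)\int_0^tu^2p_l(u)\,du}{\int_t^\infty u^2p_l(u)V(u)\,du},$$

which increase strictly with $t$. As $\omega_k$ is non-increasing, Chebyshev's association inequality shows that $\omega_k(t)$ has non-positive covariance with this event. The covariance vanishes only if $\omega_k$ is constant. Together with the same argument for $u$, this gives

$$\frac{a_{kl}}{b_{lk}}\le\frac{\tilde{\mathbb P}(t>u)}{\tilde{\mathbb P}(t<u)}\le\frac{b_{kl}}{a_{lk}}.$$

The first inequality is strict unless $y_k$ is Gaussian, and the second unless $y_l$ is. This proves (6).

Chebyshev's inequality with weight $t^2p_k(t)$ also gives $c_k\le\mathbb E[y_k^2\omega_k]/\mathbb Ey_k^2=1/\mathbb Ey_k^2$. The eigenvalues of $(A^TA)^{-1}{\rm diag}(c_k)$ are the reciprocals of the non-zero eigenvalues of $A\,{\rm diag}(1/c_k)A^T\succeq{\rm Cov}(Ay)$. The last claim now follows from (A2). ■

### E. Local convergence

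**Theorem 6.** *Assume (A1) and (A2), use any of the three normalisations, and scale $A$ so that $\mathcal R(A)=A$.*

1. *If at most one source is Gaussian, the iterates converge linearly to $A$ from every start in a neighbourhood of $A$. Without normalisation, the limit is a column scaling of $A$.*
2. *If two sources are Gaussian, every neighbourhood of $A$ contains fixed points that are not column scalings of $A$.*

*Proof:* Let $\rho<1$ exceed $\theta$ and the spectral radii of all $J_{kl}$. With row or column normalisation, the derivative of $\mathcal R$ at $A$ annihilates column scalings and is the identity modulo these. By Lemmas 4 and 5, the derivative of $\mathcal R\circ\mathcal T$ has spectral radius below $\rho$. The map is thus a local contraction in a suitable norm.

Without normalisation, write $D=(A(I-H)+Z)\Delta$ with $\Delta$ diagonal, and put $r=(H,Z)$. All points with $r=0$ are fixed. Continuity of the derivative gives $\|r'\|\le\rho\|r\|$ near $A$ in a suitable norm, whilst $\Delta$ changes by $O(\|r\|)$. These changes are summable, so nearby iterates stay near $A$ and converge.

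For the second claim, rotate the two standardised Gaussian sources by a small angle. This gives another mixing matrix for the same distribution, which is also fixed. ■

With row normalisation the sources have unit variance, so that the matrices $J_{kl}$ do not depend on $A$.

### F. Directional thresholding

A directional algorithm needs two centres for each symmetric source. We use $D^+=D^T(DD^T)^{-1}$, as in the example with more centres than dimensions in [1, Section II-C], and scale each $s_k$ to unit variance before thresholding.

**Corollary 7.** *Let $M=K$, and let the sources satisfy (A1) and be identically distributed, non-Gaussian and of unit variance. The iteration with $P_{\max}$ and $2K$ centres converges linearly to $[A,-A]$ from every nearby start.*

*Proof:* By symmetry, $[A,-A]$ is fixed. Nearby, each cluster is a cone bounded by $2K-2$ distinct hyperplanes. Integrating out the radius leaves integrals of continuous functions over spherical polytopes, so the step is continuously differentiable.

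Write $D=A[I-H+C,\,-I+H+C]$. Up to a common factor, the coefficients are, to first order, $\pm(y+Hy)+C^Ty$. Normalisation removes the effect of the diagonals of $H$ and $C$, which therefore contribute zero eigenvalues. The symmetry $y\mapsto-y$ decouples $H$ from $C$. For $C=0$ the step agrees with the one for $P_{\rm abs}$, so Lemma 5 deals with $H$.

Now take $H=0$ and drop the subscripts of $a$, $b$ and $\lambda$. Let $f$ and $F$ be the density and distribution function of $|y_1|$, and let $m(t)=\mathbb E[y_1^2;|y_1|<t]$. Changing the sign of $y_l$ shows that $C'_{lk}$ depends only on row $l$ of $C$. The entry $C_{lk}$ acts on the $k$th cluster as $H_{kl}$ does in (4). An entry $C_{lj}$ with $j\ne k,l$ moves its faces $|y_j|=y_k$. Hence

$$\lambda C'_{lk}=aC_{lk}-\gamma\sum_{j\ne k,l}C_{lj},\qquad\gamma=\int_0^\infty tf^2mF^{K-3}dt,$$

with $\gamma=0$ if $K=2$. The eigenvalues are $(a+\gamma)/\lambda$ and $(a-(K-2)\gamma)/\lambda$.

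Integration by parts gives $a=\int_0^\infty f\,(tmF^{K-2})'dt\ge(K-2)\gamma$. From $m<t^2F$ and (5) we get $\gamma<\int_0^\infty t^3f^2F^{K-2}dt=\lambda-b$. Finally, $a<b$ by (6). Both eigenvalues thus lie in $[0,1)$. ■

### G. Drift along the Gaussian fixed points

We return to $P_{\rm abs}$ and use row normalisation. Let $\mathbb E_0$ refer to Gaussian features $x=Ag+e$ that satisfy (A2). For each orthogonal $Q$, the matrix $AQ^T$ is a mixing matrix of this distribution. Near this compact set of fixed points we have smooth coordinates

$$D=(AQ^T(I-H)+Z)\Delta,\qquad r=(H,Z),$$

where $H$ is symmetric with zero diagonal, $A^TZ=0$ and $\Delta$ is diagonal.

Here $\omega_k=1$, so that $\lambda_k=\lambda$, $a_{kl}=b_{kl}=b$ and $c_k=1$, where $\lambda$ and $b$ depend only on $K$. By Lemma 4, the linearised step leaves $Q$ unchanged, multiplies $H$ by $1-2b/\lambda$ and multiplies $\|Z\|$ by at most $\theta$. The Gaussian step is smooth, so with $\rho_0=\max(|1-2b/\lambda|,\theta)<1$ it satisfies

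$$Q'=Q+O(\|r\|^2),\qquad\|r'\|\le\rho_0\|r\|+O(\|r\|^2).\tag{7}$$

For a second distribution, with expectation $\mathbb E_\delta$, put

$$\Xi(D)=\delta^{-1}(\mathbb E_\delta-\mathbb E_0)[xP(D^+x)^T],\qquad\Omega(D)=-\lambda^{-1}{\rm skew}(D^+\Xi(D)).$$

**Lemma 8.** *Suppose that $\|\Xi\|\le C_0$ on a fixed neighbourhood of $\{AQ^T\}$, that the two second moment matrices differ by at most $C_0\delta$, and that the normalised start has $\|r_0\|\le C_0\delta$. For small $\delta$, the iterates under $\mathbb E_\delta$ satisfy*

$$D_n=AQ_n^T+O(\delta),\qquad Q_{n+1}=Q_n+\delta\,\Omega(D_n)Q_n+O(\delta^2)$$

*for all $n$. The constants depend only on $C_0$ and the Gaussian model.*

*Proof:* Normalisation gives $\Delta=I+O(\delta+\|r\|)$. Up to column scaling, the next iterate is

$$\mathcal T_0(D)+\delta\,\Xi(D)/\lambda+O(\delta^2+\|r\|^2),$$

where $\mathcal T_0$ is the Gaussian map. We linearise $\mathcal T_0$ at $AQ^T$. The factor $\Delta$ then contributes only a column scaling, and $r$ contributes as in (7).

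Replacing $Q$ by $(I+W)Q$, with $W$ small and skew, changes $AQ^T$ by $-AQ^TW$. The term $\delta\Xi/\lambda$ therefore contributes $W=-\delta\lambda^{-1}{\rm skew}(QA^+\Xi)$, and it changes $r$ by $O(\delta)$. Thus

$$Q'=Q+\delta\,\Omega(D)Q+O(\delta^2+\|r\|^2),\qquad\|r'\|\le\rho_0\|r\|+O(\delta+\|r\|^2).$$

Induction gives $\|r_n\|=O(\delta)$, and the claims follow. ■

### H. Convergence from a random start

Let $U$ hold the $K$ leading eigenvectors of ${\rm Cov}(x)$, scaled by the square roots of their eigenvalues. This corresponds to the SVD initialisation suggested in [1].

**Theorem 9.** *Let $\xi_1,\dots,\xi_K$ be independent and symmetric, with unit variance, finite moments and common excess kurtosis $\kappa>0$. Let $y=\sqrt{1-\epsilon^2}\,g+\epsilon\xi$ with $g$ independent of $\xi$, and let $e$ be Gaussian and satisfy (A2). For almost every orthogonal matrix $R$ there is an $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, the iteration started at $UR$ converges linearly to $A$, up to the order and signs of its columns.*

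For a uniformly random $R$, the probability of success thus tends to one as $\epsilon\to0$. Condition (A1) is not needed. Such features can be produced from $A\xi+e$ without knowledge of $A$, by mixing in Gaussian vectors of the same covariance.

*Proof: Step 1: the drift.* Conditionally on $\xi$ the features are Gaussian, so $\mathbb E\psi(Wx)$ is smooth in $(\epsilon,W)$ for small $\epsilon$ and $W$ near $\{QA^+\}$. It is even in $\epsilon$. The Hermite polynomials ${\rm He}_1,\dots,{\rm He}_4$ have expectations $0,0,0,\kappa$ at $\xi_j$. By Mehler's formula, the first correction to the Gaussian value therefore has order $\delta=\epsilon^4$. At $W=QA^+$ its coefficient is

$$\Phi(Q)=\frac\kappa{24}\sum_j\mathbb E[{\rm He}_4(g_j)\psi(Qg)]=\frac{\kappa(\alpha-3\beta)}{24}\sum_{i,j}Q_{ij}^4+{\rm const},$$

where $\alpha=\mathbb E[{\rm He}_4(g_1)\psi(g)]$ and $\beta=\mathbb E[{\rm He}_2(g_1){\rm He}_2(g_2)\psi(g)]$. The second equality uses the invariance of $\psi$ under signed permutations.

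By the heat equation, $\alpha/4$ and $\beta/4$ are the derivatives $\partial_1^2$ and $\partial_1\partial_2$ of $\frac12\mathbb E\max_kv_kg_k^2$ at $v=\mathbf 1$. The derivative $\partial_1$ of this function is $\frac12\mathbb E[g_1^2;\,v_1g_1^2\text{ is largest}]$, which has positive derivative in $v_1$ and negative derivative in $v_2$. Hence $\alpha>0>\beta$.

The gradient of $\mathbb E\psi(Wx)$ in $W$ is $\mathbb E[P(Wx)x^T]$. It follows that $\Xi$ is bounded and that

$$\Omega(AQ^T)Q=\lambda^{-1}{\rm grad}\,\Phi(Q)+O(\epsilon^2),$$

with the gradient taken on the orthogonal group. The covariance does not depend on $\epsilon$, and $UU^T=AA^T$, so the start is $AQ_0^T$ with $r_0=0$. By Lemma 8, the $Q_n$ form a consistent Euler scheme with step $\delta$ for the gradient flow of $\Phi/\lambda$. They converge to this flow on bounded time intervals.

*Step 2: the flow.* Jin [14] proved that every critical point of $\sum Q_{ij}^4$ on the orthogonal group, other than a signed permutation, has a direction of strictly positive second variation. Each trajectory of our analytic gradient flow converges to a critical point [15]. By the centre-stable manifold theorem [16], applied to a countable cover of those other critical points, the trajectories that converge to them form a null set.

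For almost every $Q_0$ the flow therefore tends to a signed permutation, which we may take to be $I$. For any fixed $\eta>0$ and all small $\epsilon$, some $Q_n$ then lies within $\eta/2$ of $I$.

*Step 3: exact convergence.* Write $Q=\exp q$ with $q$ skew. By Section III-D, $(q,r)=0$ is fixed for every $\epsilon$. The step is thus the Gaussian step (7) plus $\delta$ times a smooth function of $(\epsilon,q,r)$ that vanishes at $(q,r)=0$.

Since $\sum Q_{ij}^4=K-2\|q\|^2+O(\|q\|^3)$, the flow is $\dot q=-\mu q+O(\|q\|^2)$ for some $\mu>0$. Lemma 8 gives $\|r_n\|=O(\delta)$ throughout. For $\|q\|\le\eta$, with $\eta$ and $\epsilon$ small, we obtain

$$\|q'\|\le(1-\mu\delta/2)\|q\|+C\delta\|r\|,\qquad\|r'\|\le\rho_0\|r\|+C\delta(\|q\|+\|r\|).$$

Each step therefore multiplies $\|q\|+\sqrt\delta\|r\|$ by at most $1-\mu\delta/4$. ■

## IV. Examples and repeatability

### A. Laplace sources

Let all sources have density $e^{-|t|}/2$, so that $\omega(t)=1/|t|$. The spectral radius of $J_{kl}$ is $(a+\lambda-b)/\lambda$. For $K=2$ we find $\lambda=7/4$, $a=5/8$ and $\lambda-b=3/8$, which gives $4/7$.

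For general $K$, let $\ell_K=\sum_{j\le K}1/j$ be the expected largest magnitude. Then $\lambda\ge\ell_K^2/K$ and $a\le2\ell_{K-1}/(K-1)$. By (5), $K(K-1)(\lambda-b)$ is the third moment of the second largest magnitude, which is $O(\log^3K)$. For $e=0$ and row normalisation, the local convergence factor is thus at most

$$\frac{2+o(1)}{\log K},$$

whatever the mixing matrix. It tends to zero although thresholding retains only a fraction $O(\log^2K/K)$ of the energy of the coefficients.

### B. Centres that never settle

Take $P_{\max}$, $x=g\in\mathbb R^K$ and $D^+\propto\Pi+c\,\mathbf 1\mathbf 1^T/K$ with $c>0$. Then $\Lambda$ is a multiple of $I$. Up to a common factor, $\mathbb E[xP(s)^T]$ has eigenvalue $c/K$ on $\mathbf 1$ and $(m_K-1/K)/(K-1)$ on $\mathbf 1^\perp$. One step therefore replaces $c$ by

$$\frac{Km_K-1}{(K-1)c}.$$

Except at the fixed point, the normalised centres alternate for ever, although no feature changes its cluster. The convergence for constant assignments in [1, Theorem 9] thus does not extend to least squares updates.

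### C. Finite samples

We now replace $\mathbb E$ by the average over $N$ independent features, and use $P_{\rm abs}$ with row normalisation. Ties go to the smallest index.

**Theorem 10.**

1. *In the first case of Theorem 6, there are $C$ and $\rho<1$ such that $\|D_n-A\|\le C\rho^n+O_P(N^{-1/2})$, uniformly in $n$ and over starts near $A$.*
2. *Let the features be centred Gaussian with $K$ simple, positive leading eigenvalues. Start at the sample version of $U$, with matching signs. Then $D_n=UQ_n^T+O_P(N^{-1/2})$ uniformly in $n$, and $Q_n\to I$ in probability if $n=o(\sqrt N)$. For $n=\lfloor t\sqrt N\rfloor$ and every $\eta>0$,*
$$\lim_{t\downarrow0}\limsup_{N\to\infty}\mathbb P\big(\|Q_n-I-t\Omega_N\|>\eta t\big)=0.$$
*Here $\Omega_N$ is skew, and its entries above the diagonal converge in distribution to independent $N(0,b/(2\lambda^2))$ variables. This law does not depend on the covariance.*

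*Proof:* The entries of $xP(D^+x)^T$ are quadratic forms restricted to sets defined by a bounded number of linear inequalities. For $D$ in a compact set of full rank matrices, they form a VC-type class with a square integrable envelope, which is Donsker [17]. They also depend continuously on $D$ in $L^2$ near the fixed points. The sample step is thus uniformly within $O_P(N^{-1/2})$ of (1), and the first claim follows from the contraction in Theorem 6.

For the second claim, apply Lemma 8 with $A=U$ and $\delta=N^{-1/2}$. The start is within $O_P(\delta)$ of $U$, so the hypotheses hold with probability close to one when $C_0$ is large. This gives the formula for $D_n$ and $Q_n=I+O_P((n+1)\delta)$.

Asymptotic equicontinuity of $\Xi$ now gives the displayed limit with $\Omega_N=\Omega(U)$. Entry $(k,l)$ of this matrix is $\sqrt N/(2\lambda)$ times the sample mean of $g_kg_l(\chi_k-\chi_l)$, where $g=U^+x$. These variables are centred, have variance $2b$ and are uncorrelated by sign symmetry. The central limit theorem completes the proof. ■

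Consider two independent samples. For dense non-Gaussian mixtures, runs started near $A$ give asymptotically the same partition however long they continue. For Gaussian features, runs from the SVD also agree if they stop after $o(\sqrt N)$ iterations. After $t\sqrt N$ iterations, for small $t$, their partitions differ by a random rotation of order $t$.

## V. Conclusions

On Gaussian features, least squares assignment determines the shape of its partition but, with row normalisation, leaves the orientation free. Non-Gaussianity selects the orientation, and for the sources considered here the selected centres are exactly the columns of the mixing matrix. A repeatable parcellation is therefore compatible with heavily overlapping components, and does not by itself show that clusters exist. We have run no experiments and make no claim about the brain data in [1].

Convergence from a random start is proved only for nearly Gaussian sources, with a threshold $\epsilon_0$ that we have not quantified. We do not know whether it holds for all identifiable models satisfying (A1) and (A2). Noise within the span of $A$ and features scaled to unit length also remain to be studied.

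## References

[1] T. Blumensath, "Directional clustering through matrix factorisation," *IEEE Trans. Neural Networks and Learning Systems*, vol. 27, pp. 2095–2107, 2016.

[2] C. Beckmann and S. Smith, "Probabilistic independent component analysis for functional magnetic resonance imaging," *IEEE Trans. Medical Imaging*, vol. 23, pp. 137–152, 2004.

[3] T. Tarpey, L. Li, and B. D. Flury, "Principal points and self-consistent points of elliptical distributions," *Annals of Statistics*, vol. 23, pp. 103–112, 1995.

[4] A. A. Giannopoulos and V. D. Milman, "Extremal problems and isotropic positions of convex bodies," *Israel Journal of Mathematics*, vol. 117, pp. 29–60, 2000.

[5] A. Balanov and T. Bendory, "A geometric analysis of initialization bias in spherical K-means in the weak signal regime," arXiv:2609.02205, 2026.

[6] S. Ben-David, U. von Luxburg, and D. Pál, "A sober look at clustering stability," in *Proc. COLT*, 2006.

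[7] A. Vinnikov and S. Shalev-Shwartz, "K-means recovers ICA filters when independent components are sparse," in *Proc. ICML*, 2014, pp. 712–720.

[8] F. J. Theis, A. Jung, C. G. Puntonet, and E. W. Lang, "Linear geometric ICA: Fundamentals and algorithms," *Neural Computation*, vol. 15, pp. 419–439, 2003.

[9] K. Schnass, "On the identifiability of overcomplete dictionaries via the minimisation principle underlying K-SVD," *Applied and Computational Harmonic Analysis*, vol. 37, pp. 464–491, 2014.

[10] P. Comon, "Independent component analysis, a new concept?" *Signal Processing*, vol. 36, pp. 287–314, 1994.

[11] Y. Kong, "Information elicitation meets clustering," arXiv:2110.00952, 2021.

[12] S. Amari, T.-P. Chen, and A. Cichocki, "Stability analysis of learning algorithms for blind source separation," *Neural Networks*, vol. 10, pp. 1345–1351, 1997.

[13] J. A. Palmer, K. Kreutz-Delgado, and S. Makeig, "Strong sub- and super-Gaussianity," in *Proc. LVA/ICA*, 2010.

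[14] D. Jin, "Local maxima of the entrywise $\ell_4$ norm on the orthogonal group," arXiv:2607.12431, 2026.

[15] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," in *Seminari di Geometria 1982–1983*, Bologna, 1984, pp. 115–117.

[16] M. Shub, *Global Stability of Dynamical Systems*. New York: Springer, 1987.

[17] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. New York: Springer, 1996.
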